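# Load Balancing Without Guardrails: Shortest-Queue Dispatching to SRPT Servers Is Heavy-Traffic Optimal Under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a dispatcher that immediately sends each job to one of $k$ identical servers, each running Shortest-Remaining-Processing-Time (SRPT). The guardrails of Grosof, Scully, and Harchol-Balter make this system optimal in heavy traffic, under a tail condition, by having the dispatcher read every job's size. We ask how far this result can be improved, assuming Poisson arrivals, i.i.d. sizes, and fixed $k$.

We show that Join-Shortest-Queue, power-of-$d$-choices, and a broad class of other policies that see only queue lengths have mean response time within an additive $O(\ln^2\frac1{1-\rho})$ of a single pooled SRPT server, where $\rho$ is the load. This holds for every fixed size distribution with finite mean. It implies heavy-traffic optimality whenever the variance is finite.

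We also prove two lower bounds. For Pareto sizes with index in $(1,2)$, every dispatcher that sees only queue lengths stays a constant factor above pooled SRPT in heavy traffic. For two servers and uniform sizes, guardrails of any fixed tightness $g\ge2$ permit an additive gap that is polynomial in $\frac1{1-\rho}$.

## 1 Introduction

Most large computer services place a load balancer in front of a pool of servers. The balancer assigns each job to a server on arrival, and each server decides the order in which to run its own jobs. If servers know job sizes and may preempt, SRPT is the best order for mean response time [12]. What remains is the choice of dispatching policy.

Grosof, Scully, and Harchol-Balter [8] addressed this choice with *guardrails*. Their dispatcher sorts jobs into narrow size classes and spreads each class evenly across the servers. Under a condition slightly stronger than finite variance, the ratio of its mean response time to that of one pooled SRPT server tends to $1$ in heavy traffic. The dispatcher needs each job's size, a counter for every class at every server, and a class width tuned to the load.

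The simulations in [8] contain a puzzle. Join-Shortest-Queue (JSQ) uses none of this information, yet it does about as well as the best guarded policies. The authors report knowing no guarantee for JSQ with SRPT servers, even in heavy traffic. This raises a question:

> When does a dispatcher need job sizes in order to match pooled SRPT?

At first sight, queue lengths say too little. Two servers may each hold a hundred jobs, with all the small ones at the first server. The second server then runs a large job while small jobs wait, and JSQ sees nothing wrong.

We show that this situation corrects itself. A dispatcher that ignores sizes gives every server the same mix of sizes, up to random noise. An SRPT server touches a job larger than $x$ only when it holds nothing smaller. At exactly those moments, its queue length equals its number of jobs larger than $x$. Balancing one count therefore balances the servers at every size threshold at once.

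Our contributions are as follows, for Poisson arrivals and a fixed number of servers.

- Section 2 defines *balancing* policies, which see only queue lengths. They include JSQ and power-of-$d$-choices for $d\ge2$.
- Section 4 proves that, for any fixed finite-mean size distribution, balancing policies are within an additive $O(\ln^2\frac1{1-\rho})$ of pooled SRPT. They are heavy-traffic optimal for every distribution with finite variance.
- Section 5.1 proves that, for Pareto sizes with index in $(1,2)$, no dispatcher that sees only queue lengths matches pooled SRPT. It also shows that our additive bound cannot in general be improved by more than one logarithm.
- Section 5.2 exhibits guarded policies whose gap is polynomial in $\frac1{1-\rho}$, in a two-server example where the gap of JSQ is at most logarithmic.

Section 3 states these results precisely and discusses earlier work.

## 2 Balancing Policies

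### 2.1 What Is a Balancing Policy?

Let $N_s$ be the number of jobs at server $s$. Let $N_{\min}$ and $N_{\max}$ be the smallest and largest of these queue lengths.

A dispatching policy is *size-blind* if its decisions are determined by the past and present queue lengths and its own random choices. It may know the load and the size distribution. We write $p_s$ for the probability, given the history, that a job arriving now would go to server $s$.

**Definition 1.** A size-blind policy is *balancing with tilt* $\delta\in(0,1]$ *and slack* $h\in\{0,1,\dots\}$ if, at all times and for every nondecreasing $f:\mathbb Z\to\mathbb R$,
$$\sum_s p_sf(N_s-h)\le\frac1k\sum_sf(N_s)-\delta\bigl(f(N_{\max})-f(N_{\min})\bigr).\tag{1}$$

In words, the policy prefers short queues more than uniformly random dispatching does, up to an error of $h$ jobs.

### 2.2 Examples

- **JSQ** has slack $0$ and tilt $1/k$, under any size-blind tie-breaking rule.
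- **Any size-blind policy restricted to servers with $N_s\le N_{\min}+h$** has slack $h$ and tilt $1/k$. Here, as for JSQ, $f(N_{\min})$ lies between the two sides of (1).
- **Power-of-$d$-choices** with $d\ge2$ has slack $0$ and tilt $1/(2k)$. To see this, write the minimum of two sampled values as their average minus half their distance. Then use $\sum_{s<s'}|f(N_s)-f(N_{s'})|\ge(k-1)(f(N_{\max})-f(N_{\min}))$.
- **JSQ for a random fraction $q>0$ of jobs**, with random dispatching for the rest, has slack $0$ and tilt $q/k$. By comparison, purely random dispatching is a factor $k$ worse than pooled SRPT.

## 3 Technical Summary

### 3.1 System Model

We use the model of [8]. There are $k\ge2$ servers of speed $1/k$, each running SRPT. Jobs arrive as a Poisson process of rate $\lambda$. Their sizes are i.i.d. copies of $X>0$, with tail $\bar F(x)=\mathbf P(X>x)$. The load is $\rho=\lambda\mathbf E[X]<1$, and $\rho_x=\lambda\mathbf E[X;X\le x]$. Heavy traffic means $\rho\to1$ with $X$ and $k$ fixed.

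We write $\mathbf E[T]^{\mathrm{P/SRPT}}$ for the steady-state mean response time under dispatching policy P. Our results apply to any stationary version of the system. Appendix A shows that one exists for every balancing policy whose probabilities $p_s$ depend only on the current queue lengths, and for the policy in Theorem 3.

We write $\mathbf E[T]^{\mathrm{SRPT}}$ for the mean response time of one SRPT server of speed $1$. That server can imitate any $k$-server schedule, so by [12] this is a lower bound for every combination of dispatching and scheduling.

### 3.2 Theorem Overview

Our upper bound involves the mean residence time of pooled SRPT,
$$R=\int_0^\infty\frac{\bar F(x)}{1-\rho_x}\,dx .$$

**Theorem 1.** *Let $X$ have finite mean. There is a constant $C$, depending only on $X$, $k$, and $\delta$, such that at every load $\rho<1$, every balancing policy P with tilt $\delta$ and slack $h$ satisfies*
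$$\mathbf E[T]^{\mathrm{P/SRPT}}\le\mathbf E[T]^{\mathrm{SRPT}}+C(h+1)\,R\,\ln\frac e{1-\rho}.$$
*For fixed $\delta$ and $h$, the last term is $O(\ln^2\frac1{1-\rho})$ as $\rho\to1$. It is $O(\ln\frac1{1-\rho})$ if $X$ is bounded.*

**Corollary 1.** *If $\mathbf E[X^2]<\infty$, then every balancing policy P with fixed tilt and slack satisfies*
$$\lim_{\rho\to1}\frac{\mathbf E[T]^{\mathrm{P/SRPT}}}{\mathbf E[T]^{\mathrm{SRPT}}}=1 .$$

The next theorem shows that no moment condition of order below two would suffice, however the size-blind policy is designed.

**Theorem 2.** *Let $\bar F(x)=x^{-\alpha}$ for $x\ge1$, where $1<\alpha<2$. There is $\nu>0$, depending only on $\alpha$ and $k$, such that for all $\rho$ close enough to $1$, every size-blind policy P satisfies*
$$\mathbf E[T]^{\mathrm{P/SRPT}}\ge\mathbf E[T]^{\mathrm{SRPT}}+\nu\ln\frac1{1-\rho}
\quad\text{and}\quad
\mathbf E[T]^{\mathrm{P/SRPT}}\ge(1+\nu)\,\mathbf E[T]^{\mathrm{SRPT}}.$$

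Finally, no sharper analysis could extend Theorem 1 to all guarded policies.

**Theorem 3.** *Let $k=2$, let $X$ be uniform on $(0,1)$, and fix $g\ge2$ and $\gamma\in(1/g,1)$. Let P prefer server 2 for jobs larger than $1-(1-\rho)^\gamma$ and server 1 for all other jobs. Let G-P be its guarded version, as defined in [8], with tightness $g$. Then as $\rho\to1$,*
$$\mathbf E[T]^{\text{G-P/SRPT}}\ge\mathbf E[T]^{\mathrm{SRPT}}+\frac{1-o(1)}{12\,(1-\rho)^{1-\gamma}}.$$

### 3.3 Relationship to Prior Work

The closest work is [8]. It bounds the mean response time of guarded policies by
$$\Bigl(1+O\bigl(\ln^{-1/2}\tfrac1{1-\rho}\bigr)\Bigr)\mathbf E[T]^{\mathrm{SRPT}}+O\bigl(\ln^2\tfrac1{1-\rho}\bigr),$$
and deduces optimality when $X$ is bounded or its tail has upper Matuszewska index below $-2$. Theorem 1 has no multiplicative loss, and our dispatcher needs neither sizes nor the load. Guardrails keep two advantages: they can run without feedback from the servers, and their constants do not depend on the shape of $X$.

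Earlier guarantees for SRPT servers also split jobs by size. Avrahami and Azar [1] study worst-case inputs, and Down and Wu [3] prove diffusion-scale optimality for discrete size distributions.

JSQ in heavy traffic is well understood when servers run first-come-first-served [4, 5, 9]. Definition 1 is modeled on the tilted policies that Zhou et al. [16] study in that setting. Bramson [2] proves that JSQ is stable under every non-idling discipline. He also shows that a bad discipline can make its workload far larger than under random dispatching. Mitzenmacher and Dell'Amico [10] simulate shortest-queue sampling with size-based scheduling. We know of no earlier proof of heavy-traffic optimality for JSQ with SRPT servers and general sizes.

With a central queue, jobs can move freely between servers. There, multiserver SRPT is heavy-traffic optimal [7] and has an $O(\ln\frac1{1-\rho})$ gap [13], under tail or moment conditions.

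Several of our tools have precedents. The work integral and work decomposition in Lemma 2 come from Scully, Grosof, and Harchol-Balter [13], and we rederive them for completeness. Squared differences between servers are a standard potential function [4, 15]. Tracking work by a job's position in size order goes back to Smith [14]. The new steps are the size-neutral statistic in Lemma 3, the product potential in Lemma 4, and the two lower bounds.

## 4 Analysis of Balancing Policies

### 4.1 Preliminaries and Notation

Let $\epsilon=1-\rho$, $\lambda_x=\lambda\bar F(x)$, $\rho_\infty=\rho$, and
$$\bar\rho_x=\rho_x+x\lambda_x=\int_0^x\lambda_y\,dy\le\rho .$$
For a server $s$ and a threshold $x>0$, we define the following quantities.

- $r_s$ is the least remaining size at $s$, with $r_s=\infty$ if $s$ is empty.
- $M_s(x)$ is the number of jobs at $s$ with remaining size greater than $x$.
- $n_s(x)=N_s-M_s(x)$ is the number of other jobs at $s$, and $W_s(x)$ is their total remaining size.

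Dropping the subscript from $N_s$, $M_s$, $n_s$, or $W_s$ denotes the sum over servers. Let $I(x)$ be the fraction of servers with $r_s>x$, and let $\Delta=N_{\max}-N_{\min}$.

Server $s$ *bypasses* a job if that job has remaining size less than $r_s$. Such a job must be at another server. Let $J_s$ be the number of jobs that $s$ bypasses.

**Crossings.** An *$x$-crossing* at $s$ occurs when service brings $r_s$ down to $x$. At that moment $M_s(x)$ drops by one and $W_s(x)$ jumps from $0$ to $x$. Simultaneous crossings are processed in order of server index, and ties in the definition of $J_s$ are broken in the same order.

Let $\mathcal C_x[Y]$ be the expected sum of $Y$ over the $x$-crossings in a unit of time. Here $Y$ is evaluated just before the crossing, and any index $s$ in $Y$ refers to the crossing server. A busy server sweeps through thresholds at speed $1/k$, so for $Y\ge0$,
$$\int_0^\infty\mathcal C_x[Y_s(x)]\,dx=\frac1k\sum_s\mathbf E[Y_s(r_s);\,r_s<\infty].\tag{2}$$
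On the right side, $n(r_s)$ and $W(r_s)$ take their values just before the crossing, so they count only the $J_s$ bypassed jobs.

**Rate conservation** [11]. If a stationary process has integrable total variation over a unit of time, then its mean rate of change is zero. Two $x$-crossings at one server are at least $kx$ time apart, and $W(x)\le xN$. So when $\mathbf E[N]<\infty$, rate conservation applies to every polynomial of degree at most two in the $M_s(x)$ and $W_s(x)$. Applying it to $M(x)$, and then using (2), gives
$$\mathcal C_x[1]=\lambda_x,\qquad\frac1k\sum_s\mathbf P(r_s=\infty)=\epsilon.\tag{3}$$

**The drift bound** (see [6]). Let $V\ge0$ be a function of the state that is absolutely continuous between arrivals. Let $\mathcal GV$ be its rate of change due to service, plus $\lambda$ times its expected jump at an arrival. If $\mathcal GV\le C-Y$ with $Y\ge0$, then $\mathbf E[Y]\le C$.

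To check this, apply Dynkin's formula over $[0,t]$ on the event $V(0)\le v$. This gives $\mathbf E[\min(Y,m)]\le C+v/t+m\mathbf P(V>v)$. Now let $t$, $v$, and $m$ tend to infinity in that order.

### 4.2 Bounding Response Time: Key Steps

We start with a crude bound, which handles moderate loads and justifies rate conservation.

**Lemma 1.** *Under a balancing policy with slack $h$, we have $\mathbf E[N]\le k(h+1)\rho/\epsilon$.*

Next, we express the gap to pooled SRPT through bypassed jobs.

**Lemma 2.** *Under any dispatching policy with $\mathbf E[N]<\infty$,*
$$\int_0^\infty\frac{\mathbf E[I(x)W(x)]}{x^2(1-\rho_x)}\,dx\;\le\;\mathbf E[N]-\mathbf E[N]^{\mathrm{SRPT}}\;\le\;\frac1k\sum_s\mathbf E\Bigl[\frac{J_s}{1-\rho_{r_s}}\Bigr],$$
*where*
$$\mathbf E[N]^{\mathrm{SRPT}}=\int_0^\infty\frac{\lambda\mathbf E[\min(X,x)^2]}{2x^2(1-\rho_x)}\,dx.\tag{4}$$

The third lemma takes the place of guardrails. It shows that the queue length imbalance controls the number of bypassed jobs at each threshold.

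**Lemma 3.** *Under any size-blind policy with $\mathbf E[N]<\infty$, for every $x$ with $\rho_x>0$,*
$$\mathcal C_x[n(x)]\le(k-1)\,\mathcal C_x\Bigl[\Delta+\frac{1+\mathbf E[\Delta]}{\rho_x}\Bigr].$$

It remains to bound the imbalance. The difficulty is that an SRPT queue has no fixed departure rate. One queue can shrink quickly while another is stuck on large jobs.

**Lemma 4.** *Let $\eta=\delta/20$. There are $a_0,\theta_0,C_0>0$, depending only on $X$, $k$, and $\delta$, with the following properties. First, $\mathbf P(X\le a_0)>0$ unless $X$ is constant. Second, if $\rho\ge1-\eta$, then under any balancing policy with tilt $\delta$ and slack $h$,*
$$\mathbf E\bigl[e^{\theta D/2}\bigr]\le C_0,\qquad\text{where }\ \theta=\frac{\theta_0}{h+1},\quad D=N_{\max}-\min_sM_s(a_0).$$

Note that $D\ge\Delta$, and $D\ge n_s(a_0)$ for every $s$.

### 4.3 Bounding Response Time: Proofs

In this subsection we choose units so that $\mathbf E[X]=1$. Thus $\lambda=\rho<1$.

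#### 4.3.1 Proof of Lemma 1

Let $V=\sum_s\int_0^\infty\binom{M_s(x)+1}2\,dx$. Service at $s$ decreases $V$ at rate $N_s/k$. An arrival of size $X$ at $s$ increases $V$ by $\int_0^X(M_s(x)+1)\,dx\le X(N_s+1)$. Taking $f(n)=n$ in (1) gives
$$\mathcal GV\le\rho\,(N/k+h+1)-N/k,$$
and the drift bound completes the proof. ∎

#### 4.3.2 Proof of Lemma 2

Apply rate conservation to $W(x)^2/2$. There are three contributions.

- Arrivals contribute $\rho_x\mathbf E[W(x)]+\frac\lambda2\mathbf E[X^2;X\le x]$.
- Service contributes $-\mathbf E[(1-I(x))W(x)]$.
- Crossings contribute $x\,\mathcal C_x[W(x)]+\lambda_xx^2/2$.

Therefore
$$(1-\rho_x)\mathbf E[W(x)]=\tfrac\lambda2\mathbf E[\min(X,x)^2]+\mathbf E[I(x)W(x)]+x\,\mathcal C_x[W(x)].$$
Since $\int_y^\infty y/x^2\,dx=1$, we also have $N=\int_0^\infty W(x)/x^2\,dx$. For a single server the last two terms of the display vanish, which gives (4). Subtracting,
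$$\mathbf E[N]-\mathbf E[N]^{\mathrm{SRPT}}=\int_0^\infty\frac{\mathbf E[I(x)W(x)]+x\,\mathcal C_x[W(x)]}{x^2(1-\rho_x)}\,dx.$$
The lower bound follows.

For the upper bound, use (2) to write the right side as $1/k$ times an expected sum over servers $s$ and over jobs bypassed by $s$. A bypassed job of remaining size $y$ contributes
$$\int_y^{r_s}\frac{y\,dx}{x^2(1-\rho_x)}+\frac y{r_s(1-\rho_{r_s})}\le\frac1{1-\rho_{r_s}},$$
where $y/r_s=0$ if $s$ is empty. ∎

#### 4.3.3 Proof of Lemma 3

If $\lambda_x=0$ there are no crossings, so assume $\lambda_x>0$. Define
$$H_s=\rho_xM_s(x)-\lambda_xW_s(x),\qquad S_s=\sum_{s'}(H_s-H_{s'}),\qquad Q=\frac12\sum_{s<s'}(H_s-H_{s'})^2 .$$
Changing $H_s$ by $u$ changes $Q$ by $uS_s+\frac{k-1}2u^2$. We apply rate conservation to $Q$.

*Arrivals.* The chosen server's $H_s$ changes by $u=\rho_x\mathbf 1(X>x)-\lambda_xX\mathbf 1(X\le x)$. The weights make $\mathbf E[u]=0$. Because the policy is size-blind, $u$ is independent of the state and of the chosen server. So the term $uS_s$ has mean zero, *whatever the dispatcher does*. Also,
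$$\lambda\mathbf E[u^2]\le\lambda_x\rho_x^2+\lambda_x^2x\rho_x\le\lambda_x\bar\rho_x^2 .$$
Arrivals thus contribute at most $\frac{k-1}2\lambda_x\bar\rho_x^2$.

*Crossings.* Here $u=-\bar\rho_x$, so the contribution is $-\bar\rho_x\mathcal C_x[S_s]+\frac{k-1}2\lambda_x\bar\rho_x^2$.

*Service.* $H_s$ grows at rate $\lambda_x/k$ if $r_s\le x$, and is constant otherwise. Since $\sum_sS_s=0$, the contribution is $-\frac{\lambda_x}k\sum_s\mathbf E[S_s;r_s>x]$.

Whenever $r_s>x$, including just before a crossing at $s$, we have $H_s=\rho_xN_s$. Every other server has $H_{s'}\le\rho_x(N_{s'}-n_{s'}(x))$. At such times,
$$S_s\ge\rho_x\bigl(n(x)-(k-1)\Delta\bigr).$$
The three contributions sum to zero, so
$$\bar\rho_x\rho_x\,\mathcal C_x[n(x)-(k-1)\Delta]\le(k-1)\lambda_x\bigl(\bar\rho_x^2+\rho_x\mathbf E[\Delta]\bigr).$$
Divide by $\bar\rho_x\rho_x$, and use $\rho_x\le\bar\rho_x\le1$ and $\mathcal C_x[1]=\lambda_x$. ∎

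#### 4.3.4 Proof of Lemma 4

Choose $0<a_0<a$ such that $\bar F(a)>0$ and $\mathbf E[\min(X,a)]\ge1-\eta$, and such that $\mathbf P(X\le a_0)>0$ unless $X$ is constant. Any pair close enough to the essential supremum of $X$ from below will do. Set
$$\beta=\eta\bar F(a),\qquad b=8/\beta,\qquad\theta_0=\beta/(24k).$$
Then $\beta a\le\eta\le1/20$ and $\theta(h+1)=\theta_0\le\eta$.

We use two potentials:
$$U=\sum_s\int_0^be^{\theta M_s(x)}\,dx,\qquad L=\sum_sL_s,\qquad L_s=\int_0^ae^{\theta(\beta W_s(x)-M_s(x))}\,dx .$$
The first tracks the longest queue. The second tracks the server with the fewest large jobs. We show that $U$ grows only very slowly, while $L$ decays at a definite rate unless the servers are balanced.

**Step 1: the drift of $U$.** Let $\Gamma=\sum_sp_s\int_0^b\lambda_xe^{\theta M_s(x)}dx$. Then
$$\mathcal GU=(e^\theta-1)\Bigl(\Gamma-\frac{e^{-\theta}}k\sum_se^{\theta N_s}\mathbf 1(r_s\le b)\Bigr).$$
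By (1), $\Gamma\le\sum_sp_se^{\theta N_s}\le\frac{e^{\theta h}}k\sum_se^{\theta N_s}$. Hence $\frac{e^{-\theta}}k\sum_se^{\theta N_s}\ge(1-\theta_0)\Gamma$. We also have $\Gamma\le U$ and $\sum_se^{\theta N_s}\mathbf 1(r_s>b)\le U/b$. Therefore
$$\mathcal GU\le2\theta\Bigl(\theta_0+\frac1{kb}\Bigr)U.\tag{5}$$

**Step 2: the drift of $L$.** Let $\Sigma=\frac1k\sum_se^{-\theta N_s}$. An arrival at $s$ multiplies the integrand of $L_s$ at $x$ by $e^{-\theta}$ if $X>x$, and by $e^{\theta\beta X}$ otherwise. For $x\le a$, the mean relative change is at most
$$-\theta(1-\eta)\bar F(x)+2\theta\beta\le-\theta(1-3\eta)\bar F(x).$$
The integrand is at least $e^{-\theta N_s}$, and $\bar\rho_a\ge(1-\eta)^2$. So arrivals contribute at most
$$-\theta(1-5\eta)\sum_sp_se^{-\theta N_s}\le-\theta(1-6\eta)\bigl((1+\delta)\Sigma-\delta e^{-\theta N_{\max}}\bigr).$$
This inequality uses (1) with $f(n)=-e^{-\theta n}$, along with $e^{-\theta h}\ge1-\eta$ and $e^{-\theta N_{\min}}\ge\Sigma$.

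Service at $s$ has two effects.

- For $x\ge r_s$, the integrand decays at relative rate $\theta\beta/k$. For $x<r_s$, it equals $e^{-\theta N_s}$. This effect contributes at most $-\frac{\theta\beta}k(L_s-ae^{-\theta N_s})$.
- If $r_s\le a$, the boundary between these two ranges moves at speed $1/k$. This contributes $\frac1ke^{-\theta N_s}(e^{\theta(1+\beta r_s)}-1)\le\frac\theta k(1+4\eta)e^{-\theta N_s}$.

In total, service contributes at most $-\frac{\theta\beta}kL+\theta(1+5\eta)\Sigma$. Since $\eta=\delta/20$, we have $(1-6\eta)(1+\delta)\ge1+5\eta$, and so
$$\mathcal GL\le-\frac{\theta\beta}kL+\theta e^{-\theta N_{\max}}.\tag{6}$$

**Step 3: the product.** An arrival multiplies $U$ by a factor in $[1,e^\theta]$, and multiplies $L$ by at most $e^\theta$. The product of the two jumps is thus at most $4\theta^2UL$. Combining this with (5), (6), and $U\le kbe^{\theta N_{\max}}$ gives
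$$\mathcal G(UL)\le\theta\Bigl(6\theta_0+\frac2{kb}-\frac\beta k\Bigr)UL+\theta kb=-\frac{\theta\beta}{2k}UL+\theta kb .$$
By the drift bound, $\mathbf E[UL]\le2k^2b/\beta$.

Let $y_0=1/(2k)$ and $D'=\max_sM_s(y_0)-\min_sM_s(a_0)$. Because $M_s(x)$ is nonincreasing in $x$, we have $UL\ge y_0(a-a_0)e^{\theta D'}$. So $\mathbf E[e^{\theta D'}]$ is bounded by a constant.

**Step 4: tiny jobs.** We have $D\le D'+\max_sn_s(y_0)$. While $n_s(y_0)>0$, server $s$ has no $y_0$-crossings, and it completes one of these jobs at least every $1/2$ time unit. Since $\lambda<2$, such periods are finite.

Let $\Pi(u)$ count all arrivals in the last $u$ time units. Looking back to the start of the current period gives, for every $s$,
$$n_s(y_0)\le2+\sup_{u\ge0}\bigl(\Pi(u)-2u\bigr).$$
Because $\lambda(e-1)<2$, the process $e^{\Pi(u)-2u}$ is a supermartingale. The supremum therefore exceeds $m$ with probability at most $e^{-m}$. Since $\theta\le1/2$, the Cauchy–Schwarz inequality now bounds $\mathbf E[e^{\theta D/2}]$ by a constant. ∎

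#### 4.3.5 Proof of Theorem 1

Note that $R\ge\mathbf E[X]=1$. If $\rho<1-\eta$, Lemma 1 and Little's law give $\mathbf E[T]\le k(h+1)/\eta$, which suffices.

Now assume $\rho\ge1-\eta$. Let $w_s=1/(1-\rho_{r_s})$, so $w_s\le1/\epsilon$. By (2) and (3),
$$\frac1k\sum_s\mathbf E[w_s]=1+\lambda R\le2R.\tag{7}$$
We bound the right side of Lemma 2 in two parts.

- If $r_s\le a_0$ or $r_s=\infty$, then $J_s\le(k-1)D$.
- For $a_0<r_s<\infty$, divide Lemma 3 by $1-\rho_x$, integrate over $x>a_0$, and apply (2). Here $\rho_x\ge\rho_{a_0}$, which is bounded away from zero unless $X$ is constant. If $X$ is constant, each server has at most one partly served job, so $J_s\le k-1$ directly.

Lemma 4 gives $\mathbf E[\Delta]\le2C_0/\theta$. Hence, for some $C'$ depending only on $X$, $k$, and $\delta$,
$$\mathbf E[N]-\mathbf E[N]^{\mathrm{SRPT}}\le\frac{k-1}k\sum_s\mathbf E\bigl[w_s\bigl(D+C'(h+1)\bigr)\bigr].$$
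Put $m=\frac2\theta\ln\frac1\epsilon$. By Lemma 4 again,
$$\mathbf E[w_sD]\le m\,\mathbf E[w_s]+\frac1\epsilon\mathbf E[(D-m)^+]\le m\,\mathbf E[w_s]+\frac{2C_0}\theta .$$
The stated bound follows from (7) and Little's law.

It remains to estimate $R$. For any $X$,
$$\lambda R\le\int_0^\infty\frac{\lambda_x\,dx}{1-\bar\rho_x}=\ln\frac1\epsilon .$$
Also, $1-\rho_x\ge\max(1-\lambda x,\,x\lambda_x)$. The integrand of $R$ is thus at most $2$ for $x\le1/(2\lambda)$, and at most $1/(\lambda x)$ beyond that. So $R=O(1)$ when $X$ is bounded. ∎

### 4.4 Optimality of Balancing Policies

*Proof of Corollary 1.* By Theorem 1, it suffices to show that $\mathbf E[N]^{\mathrm{SRPT}}/\ln^2\frac1\epsilon\to\infty$. Let $u=\epsilon^{-1/4}$. By Cauchy–Schwarz,
$$\ln^2u\le\int_u^{u^2}\frac{dx}{x^2(1-\rho_x)}\cdot\int_u^{u^2}(1-\rho_x)\,dx .$$
By (4), the first factor is $O(\mathbf E[N]^{\mathrm{SRPT}})$. Since $1-\rho_x=\epsilon+\lambda\mathbf E[X;X>x]$, the second factor is at most $\epsilon^{1/2}+\lambda\mathbf E[X^2;X>u]$. This tends to zero when the variance is finite. ∎

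## 5 Lower Bounds

### 5.1 Size-Blind Policies Under Infinite Variance

Let $X$ be as in Theorem 2, let $\mu=\mathbf E[X]>1$, and assume $\rho\ge1/2$. Put $x^*=\epsilon^{-1/(\alpha-1)}$. For $z\ge1$ we have $1-\rho_z=\epsilon+\rho z^{1-\alpha}$, so
$$\tfrac12z^{1-\alpha}\le1-\rho_z\le2z^{1-\alpha}\qquad(1\le z\le x^*).\tag{8}$$

With such heavy tails, pooled SRPT holds only $O(1)$ jobs at each size scale on average. Suppose two jobs of the same scale land on different servers. Queue lengths cannot reveal which is smaller until one of them has received substantial service. By then a mistake has been made with constant probability. The next lemma turns this into a constant cost per scale.

Fix $K\ge1$ and $\kappa\in(0,1]$. Let $\mathcal S_z$ be the event that $W(z)\le Kz$ and no job has remaining size in $(z,(1+3\kappa)z]$. Call $z$ *sparse* if $\mathbf P(\mathcal S_z)\ge1/2$ in steady state.

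**Lemma 5.** *There are $z_0\ge1$ and $\nu_0>0$, depending only on $\alpha,k,K,\kappa$, such that under any size-blind policy, every sparse $z\in[z_0,x^*]$ satisfies*
$$\mathbf E[I(x)W(x)]\ge\nu_0z^{2-\alpha},\qquad\text{where }x=(1+2\kappa)z .$$

*Proof.* Condition on any history up to time $0$ for which $\mathcal S_z$ holds. Call a job *light* if its size is at most $z$, and *heavy* otherwise. For jobs present at time $0$, use the remaining size at that time. Let
$$t_1=\tau z^\alpha,\qquad t_2=z^\alpha/\tau,\qquad m_0=\lfloor t_1/(4k\mu)\rfloor,$$
where $\tau\in(0,1)$ is a small constant chosen below.

Because the policy is size-blind, we may generate the future from the following independent ingredients:

- the arrival counting process $\Pi(t)$ and the policy's random choices;
- for each server, i.i.d. labels saying which of its successive arrivals are heavy;
- for each server $s$, the i.i.d. sizes $\xi_{s,1},\xi_{s,2},\dots$ of its light arrivals, which have mean $\mu_z=\mathbf E[X\mid X\le z]$ and variance $O(z^{2-\alpha})$;
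- for each server $s$, the i.i.d. sizes of its heavy arrivals, the first of which we call $\zeta_s$.

**Step 1: an event of constant probability.** Consider the first $\lceil2t_2\rceil$ labels of every server. Let $\mathcal A$ be the event that exactly two of all these labels are heavy: one among the first $m_0$ at server 1, and one among the first $m_0$ at server 2. Then
$$\mathbf P(\mathcal A)=(m_0z^{-\alpha})^2(1-z^{-\alpha})^{k\lceil2t_2\rceil-2}.$$
For fixed $\tau$, this is bounded away from zero for large $z$.

Let $\mathcal B$ be the event that, for both $i=1$ and $i=2$,
$$\mu_z\sup_{t\le t_i}|\Pi(t)-\lambda t|+\sum_s\max_{m\le2t_i}\Bigl|\sum_{j\le m}(\xi_{s,j}-\mu_z)\Bigr|\le C_2\sqrt{t_iz^{2-\alpha}}.$$
By Kolmogorov's maximal inequality, $\mathbf P(\mathcal B)\ge1/2$ for some $C_2$ depending only on $\alpha$ and $k$. The events $\mathcal A$ and $\mathcal B$ are independent. From now on, assume both occur.

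For large $z$ we have $\Pi(t_i)\le2t_i$, so at most two heavy jobs arrive by time $t_2$. Let $A(t)$ be the light work arriving in $(0,t]$. Whatever the dispatching decisions are,
$$|A(t)-\lambda\mu_zt|\le C_2\sqrt{t_iz^{2-\alpha}}+2\mu\qquad(t\le t_i).$$
Since $\lambda\mu_z=\rho_z/(1-z^{-\alpha})$, inequality (8) gives $\frac14z^{1-\alpha}\le1-\lambda\mu_z\le2z^{1-\alpha}$ for $z\ge4$. Choosing first $\tau$ small and then $z_0$ large, we obtain three facts.

(a) For $t\le t_1$, we have $t-A(t)\le(2\tau+C_2\sqrt\tau)z+2\mu\le\kappa z/4$.

(b) We have $t_2-A(t_2)\ge\bigl(\frac1{4\tau}-\frac{C_2}{\sqrt\tau}\bigr)z-2\mu\ge(K+\kappa)z$.

(c) The first $m_0$ light sizes of each server sum to at most $t_1/(3k)$.

**Step 2: the frozen system.** Run the same policy on the same ingredients, but give every heavy job infinite size. This *frozen system* does not depend on $\zeta_1$ or $\zeta_2$.

In the frozen system, let $Y(t)$ be the total light work. Let $\Lambda_s(t)$ be $1/k$ times the time in $[0,t]$ during which server $s$ has no light job, and let $\Lambda=\sum_s\Lambda_s$. Then
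$$Y(t)=Y(0)+A(t)-t+\Lambda(t),\qquad Y(0)\le Kz.\tag{9}$$
Let $\sigma'$ and $\sigma$ be the first times at which $\Lambda$ reaches $\kappa z/2$ and $\kappa z$. By (b) and $Y\ge0$, we have $\sigma\le t_2$.

Call a size *short* if it lies in $((1+\kappa)z,x]$, and *long* if it exceeds $(1+3\kappa)z$. Each $\zeta_s$ is short with a fixed positive probability, and long with a fixed positive probability. All heavy jobs present at time $0$ are long.

Suppose each of $\zeta_1,\zeta_2$ is short or long. A heavy job that has received at most $\kappa z$ service still has remaining size above $z$. It has therefore neither finished nor gained priority over a light job. By induction over events, the real and frozen systems have the same light jobs, queue lengths, and dispatching decisions until time $\sigma$. Until then, long jobs also keep remaining size above $x$.

**Step 3: a mistake occurs.** The frozen system determines which of two cases holds.

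*Case 1: $\sigma'\le t_1$.* Require that $\zeta_1$ and $\zeta_2$ both be long. Until time $\sigma$, the real system then has $I(x)\,dt=d\Lambda$ and $W(x)=Y$. By (9) and (a), $Y\ge\Lambda-\kappa z/4$ on $[0,\sigma']$. Hence
$$\int_0^{t_2}I(x)W(x)\,dt\ge\int_0^{\sigma'}Y\,d\Lambda\ge\kappa^2z^2/32 .$$

*Case 2: $\sigma'>t_1$.* By time $t_1$, every server has completed at least $t_1/k-\kappa z/2$ light work. For large $z$, this exceeds $Kz+t_1/(3k)$. By (c), every server has then received more than $m_0$ jobs. In particular, servers 1 and 2 have both received their heavy arrival.

During $[\sigma',\sigma]$, at least one of $\Lambda-\Lambda_1$ and $\Lambda-\Lambda_2$ grows by $\kappa z/4$ or more. Say $\Lambda-\Lambda_i$ does. Require that $\zeta_i$ be short and the other size long. Throughout $[\sigma',\sigma]$, the short job ensures $W(x)\ge z$. Moreover, every server $s\ne i$ with no light job has $r_s>x$. Hence
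$$\int_0^{t_2}I(x)W(x)\,dt\ge\kappa z^2/4 .$$

In both cases, the requirement on $(\zeta_1,\zeta_2)$ has conditional probability bounded away from zero, because these sizes are independent of the frozen system. Taking expectations and using stationarity gives $t_2\,\mathbf E[I(x)W(x)]=\Omega(z^2)$. ∎

*Proof of Theorem 2.* We have $\mathbf E[\min(X,x)^2]=O(x^{2-\alpha})$ for $x\ge1$. Split the integral (4) at $1$ and $x^*$, using (8) in the middle range and $1-\rho_x\ge\epsilon$ above it. This gives a constant $C_1\ge1$ such that
$$\mathbf E[N]^{\mathrm{SRPT}}\le C_1\ln x^*$$
for $\rho$ near $1$. Both claims therefore follow if $\mathbf E[N]-\mathbf E[N]^{\mathrm{SRPT}}=\Omega(\ln x^*)$. We may assume $\mathbf E[N]\le2C_1\ln x^*$, since otherwise we are done.

Take $K=16C_1$ and $\kappa=1/(48C_1)$. A given job lies in $(z,(1+3\kappa)z]$ for a set of $z$ whose measure under $dz/z$ is at most $3\kappa$. Together with Markov's inequality and $N=\int_0^\infty W(z)/z^2\,dz$, this gives
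$$\int_1^{x^*}\bigl(1-\mathbf P(\mathcal S_z)\bigr)\frac{dz}z\le\Bigl(\frac1K+3\kappa\Bigr)\mathbf E[N]\le\frac14\ln x^* .$$
So the sparse $z\in[1,x^*]$ have measure at least $\frac12\ln x^*$ under $dz/z$. By Lemma 2, Lemma 5, and (8),
$$\mathbf E[N]-\mathbf E[N]^{\mathrm{SRPT}}\ge\frac{\nu_0}{2(1+2\kappa)}\Bigl(\frac12\ln x^*-\ln z_0\Bigr).\qquad∎$$

### 5.2 Guarded Policies

We recall the definition from [8]. Let $c=1+1/(1+\ln\frac1\epsilon)$. A job of size $x$ has rank $r=\lfloor\log_cx\rfloor$. Sending it to server $s$ adds $x$ to a counter $G_s^r$. This choice is *safe* if
$$G_s^r+x\le\min_{s'}G_{s'}^r+gc^{r+1}.$$
The policy G-P uses P's preferred server among the safe ones. When a server empties, each of its counters drops to the minimum for that rank.

*Proof of Theorem 3.* Let $\phi=\epsilon^\gamma$, and call a job *large* if its original size exceeds $1-\phi$. Let $W_s$ be the total work at server $s$, and let $Z$ be the part of $W_1$ due to large jobs. All jobs have size less than $1$, and jobs that are not large have size at most $1/(1+\phi)$. Therefore
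$$N\ge W_1+W_2+\phi\,(W_1-Z).\tag{10}$$
We show that server 1 holds about half the work, and that little of it comes from large jobs.

**Step 1: the work is split evenly.** Summed over all ranks, the two servers' counters differ by at most
$$B=\sum_{r\le-1}gc^{r+1}=O\bigl(\ln\tfrac1\epsilon\bigr).$$
Let $A(v)$ be the work that arrived in the last $v$ time units. Then $W^*=\sup_v(A(v)-v)$ is the work in the pooled system.

Let $v_s$ be the age of server $s$'s current busy period. During that period, server $s$ received $W_s+v_s/2$ work, and its counters were never lowered. As in [8, Lemma 1], the other server received at least this amount minus $2B$. Thus
$$A(v_s)\ge2W_s+v_s-2B.\tag{11}$$
It follows that $W_s\le W^*/2+B$ for both servers. Since $W_1+W_2\ge W^*$, we also get $W_1\ge W^*/2-B$.

**Step 2: large jobs rarely reach server 1.** The top rank consists of the sizes in $[1/c,1)$, all of which are at least $1/2$. For small $\epsilon$, it contains every large job. A top-rank job is large with probability $\pi=\phi/(1-1/c)=O(\phi\ln\frac1\epsilon)$.

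Let $G=(G_2^{-1}-G_1^{-1})^+$ be the excess of server 2's top-rank counter. It evolves as follows.

- A large job increases $G$ by at most $1$. It goes to server 1 only if $G>g-1$.
- Any other top-rank job leaves $G$ at most $(G-\frac12)^+$. Indeed, it goes to server 2 only when server 1's counter leads by more than $g-1\ge1$, and then $G$ stays at $0$.
- No other event increases $G$.

So $G$ is stochastically at most the all-time maximum of a random walk that steps $+1$ with probability $\pi$ and $-\frac12$ otherwise. For $\pi\le1/8$, raising $1/(2\pi)$ to the power of this walk gives a supermartingale. Hence $\mathbf P(G>g-1)\le(2\pi)^{g-1}$. Because Poisson arrivals see time averages, large jobs reach server 1 at rate at most $\lambda\phi(2\pi)^{g-1}$.

**Step 3: they do not stay too long.** Since $X\le1$, the process $\exp\bigl(\frac\epsilon2(A(v)-(1-\frac\epsilon2)v)\bigr)$ is a supermartingale in $v$. This gives $\mathbf E[(W^*)^2]=O(\epsilon^{-2})$. With $t_0=\epsilon^{-2}\ln^2\frac1\epsilon$, the same supermartingale and (11) give
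$$\mathbf P(v_1\ge t_0)\le\exp\bigl(\epsilon B-\tfrac14\ln^2\tfrac1\epsilon\bigr).$$
By Cauchy–Schwarz, $\mathbf E[W_1;v_1\ge t_0]=o(1)$. If $v_1<t_0$, every job at server 1 arrived in the last $t_0$ time units. Since $\gamma g>1$,
$$\mathbf E[Z]\le t_0\lambda\phi(2\pi)^{g-1}+o(1)=o(1/\epsilon).$$

**Step 4: comparison with pooled SRPT.** Here $\lambda=2\rho$ and $\mathbf E[W^*]=\lambda\mathbf E[X^2]/(2\epsilon)=\rho/(3\epsilon)$. Splitting (4) at $x=1$ gives
$$\mathbf E[N]^{\mathrm{SRPT}}\le\mathbf E[W^*]+\int_0^1\frac{\rho\,dx}{1-\rho x}=\mathbf E[W^*]+\ln\frac1\epsilon .$$
By (10) and Steps 1–3, $\mathbf E[N]\ge\mathbf E[W^*]+(1-o(1))\,\phi/(6\epsilon)$. Subtracting and dividing by $\lambda$ completes the proof. ∎

## 6 Conclusion

When job sizes have finite variance, a dispatcher needs only queue lengths to make a fixed number of SRPT servers match pooled SRPT in heavy traffic. A slight preference for shorter queues is enough, and the resulting gap is at most polylogarithmic. Guardrails alone do not guarantee such a small gap. For Pareto sizes with index in $(1,2)$, no use of queue lengths is enough.

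Three questions remain open. For those Pareto distributions, our upper and lower bounds on the gap differ by one logarithm. The boundary case $\alpha=2$ is covered by neither Corollary 1 nor Theorem 2. Finally, the constant in Theorem 1 is large and depends on the size distribution, and we do not know whether that dependence is necessary.

## Appendix A: Existence of a Steady State

Consider a balancing policy whose probabilities $p_s$ depend only on the current queue lengths. The system regenerates whenever it empties. Start it empty, and let $\mathbf P_t$ be the law of the state at a uniformly random time in $[0,t]$. It suffices to show that $\liminf_t\mathbf P_t(\text{empty})>0$, since the regeneration cycles then have finite mean.

The drift inequality in Lemma 1 and Dynkin's formula give an integer $m$ such that $\mathbf P_t(N\le m)\ge1/2$ for all $t$. Also, the $\mathbf P_t$-probability that some server is running a job of remaining size above $y$ is at most $\psi(y)=k\lambda\mathbf E[(X-y)^+]$. This tends to zero as $y\to\infty$.

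Choose $1=z_0<z_1<\dots<z_{m+1}$, each in turn large enough that $z_{i+1}>mz_i$ and
$$\sum_{i=0}^me^{\lambda kmz_i}\,\psi(z_{i+1}-mz_i)\le\frac14 .$$
If $N\le m$, then some interval $(z_i,z_{i+1}]$ contains no job's remaining size. With probability $e^{-\lambda kmz_i}$, nothing arrives in the next $kmz_i$ time units. At the end of that time, either the system is empty or some server is running a job of remaining size above $z_{i+1}-mz_i$. Therefore
$$\frac12\le\sum_{i=0}^me^{\lambda kmz_i}\,\mathbf P_t(\text{empty})+\frac14+o(1),$$
as required.

Under the guarded policy of Theorem 3, the two servers' counters agree whenever the system is empty, so this system also regenerates. Inequality (11) holds from an empty start and bounds the total work by $W^*+2B$. The total work is therefore tight. A long enough gap between arrivals empties the system from any state of bounded work, so again $\liminf_t\mathbf P_t(\text{empty})>0$. ∎
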